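# Graphical Identification of Total Effects with Several Unobserved Variables by Using Triples of Surrogates

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that the treatment, the response or the confounder in a linear structural equation model is an unobserved vector of dimension $r$, measured through surrogate variables that may influence one another. For $r=1$, Kuroki, Cai and Motogaito identified squared total effects from one triple of variables that are pairwise separated in a moral graph. We give a criterion of the same form for every $r$. For surrogates affected by all $r$ components, generic identification holds if there are $4r+3$ disjoint separated triples and each observed variable is separated from $r$ surrogates. No connectivity between the triples is required, and further unobserved variables are allowed. The number $r$ cannot be lowered, and the number of triples is asymptotically optimal within a factor of $2\sqrt2$.

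## 1 INTRODUCTION

### 1.1 BACKGROUND

Many causal questions concern quantities that cannot be recorded directly, such as the internal condition of a product or the severity of a disorder. The back door criterion (Pearl, 2000) and conditional instruments (Brito and Pearl, 2002) express total effects through covariances. To apply them to such a quantity, one must first recover its covariances with the observed variables.

Kuroki, Cai and Motogaito (2005, Theorem 1) did this for one unobserved variable $Y$. They require three observed variables that are pairwise separated, in a moral graph, by $Y$ and the other observed variables. The remaining variables are attached to this triple by further separations. Their result builds on the odd cycle condition for single-factor models (Stanghellini, 1997; Vicard, 2000). Stanghellini and Wermuth (2005) and Leung, Drton and Hara (2016) also treat one unobserved variable. Kuroki et al. name multi-factor models with correlated errors as a subject for future work.

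For $r$ unobserved variables, the known conditions of this kind need more structure. The argument of Anderson and Rubin (1956) applies to $2r+1$ surrogates that are all separated from one another. Grzebyk, Wild and Chouanière (2004) use zero restrictions on the loadings. The task can also be viewed as low-rank matrix completion (Singer and Cucuringu, 2010). From this viewpoint, a theorem of Garamvölgyi, Jackson, Jordán and Villányi (2025) applies when the number $n$ of surrogates is large and each is separated from at least $(n+r+1)/2$ others.

We show that in a path diagram, $r$ separations per variable suffice, together with a number of triples that is linear in $r$. The reason is that two separated variables cannot both be parents of a later surrogate. One separation therefore produces a further constraint at every later surrogate, and $O(r)$ triples produce the order of $r^2$ constraints that identification needs.

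### 1.2 PROBLEM DESCRIPTION

Let a machine setting $X$ affect two hidden characteristics $Y_1,Y_2$ of a product. The product passes through eleven inspection stages. Each stage yields three readings, and each reading depends on both characteristics. Readings also carry over: a reading may be affected by at most one reading from each earlier stage. There can thus be up to 165 arrows among the 33 readings. The setting $X$ affects the readings only through $Y_1$ and $Y_2$.

We want the size $\tau'\Sigma_{yy}^{-1}\tau$ of the vector $\tau$ of total effects of $X$ on $(Y_1,Y_2)$. This is the two-dimensional counterpart of a squared standardized total effect. Theorem 1 shows that it is generically identifiable for every such carry-over diagram.

## 2 PRELIMINARIES

### 2.1 PATH DIAGRAM

**DEFINITION 1 (PATH DIAGRAM)**

A path diagram is a directed acyclic graph $G$ together with the equations
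$$V_i=\sum_{V_j\in \mathrm{pa}(V_i)}\alpha_{v_iv_j}V_j+\epsilon_{v_i},$$
where the errors are independent centered normal variables. A parameter value consists of real path coefficients and positive error variances. □

A quantity is *generically identifiable* if the following holds for all parameter values outside a Lebesgue null set: every parameter value with the same observed covariance matrix gives the same value of the quantity. The competing value may lie in the null set.

We write $\Sigma_{ab\cdot c}$ for conditional covariance matrices, $B_{ab\cdot c}$ for regression coefficient matrices, and a prime for transposition. A set $\boldsymbol D$ *separates* $\boldsymbol A$ from $\boldsymbol B$ if it does so in the moral graph of the smallest ancestral set containing all three. This is equivalent to d-separation and implies conditional independence (Lauritzen, 1996).

**DEFINITION 2 (SURROGATE SYSTEM AND SEPARATION GRAPH)**

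A surrogate system consists of a set $\boldsymbol Y=\{Y_1,\dots,Y_r\}$ of unobserved variables and disjoint sets $\boldsymbol C,\boldsymbol Z$ of observed variables such that

1. each variable in $\boldsymbol C$ is a child of every $Y_j$, and
2. no variable in $\boldsymbol Z$ is a descendant of a variable in $\boldsymbol C$.

Put $\boldsymbol S=\boldsymbol C\cup\boldsymbol Z$. The separation graph $H$ has vertex set $\boldsymbol S$, and joins $u$ and $v$ when $(\boldsymbol Y\cup\boldsymbol S)\setminus\{u,v\}$ separates them. □

The rest of $G$ is arbitrary. In particular, $\boldsymbol Y$ may have parents, and there may be other unobserved confounders.

Write the concentration matrix of $(\boldsymbol S,\boldsymbol Y)$ in blocks $K$, $K_{sy}$, $K_{yy}$, so that $K=\Sigma_{ss\cdot y}^{-1}$. Put $\Lambda=K_{sy}K_{yy}^{-1/2}$, with rows $\lambda_u'$. Block inversion gives
$$\Sigma_{ss}^{-1}=K-\Lambda\Lambda',\qquad K_{uv}=0\ \text{ for every edge }uv\text{ of }H.\tag{1}$$

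### 2.2 LEMMAS

A tuple of real numbers is *generic* if its entries are algebraically independent over $\mathbb Q$. A matrix of rational functions over $\mathbb Q$ attains its maximum rank at every generic point. We write $\mathrm{td}$ for transcendence degree.

**LEMMA 1**

Let $\alpha$ be the matrix of coefficients on the arrows from $\boldsymbol Y$ to $\boldsymbol C$, and let $\theta$ collect all other parameters. Let $\theta_0$ have zero coefficients and unit variances. Then $K$ is a rational function of $\theta$ alone, and $K(\theta_0)=I$. Moreover, $(\theta,\Lambda_{\boldsymbol C})$ is generic for almost all parameter values. □

**PROOF OF LEMMA 1**

No $Y_j$ is a descendant of $\boldsymbol C$. Changing $\alpha$ therefore leaves $\boldsymbol Y$ unchanged and adds a linear function of $\boldsymbol Y$ to each other variable. Hence $\Sigma_{ss\cdot y}$ depends only on $\theta$. It is rational in $\theta$ and equals $I$ at $\theta_0$.

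At $\theta_0$ we have $\Lambda_{\boldsymbol C}=-\alpha(I+\alpha'\alpha)^{-1/2}$. So the analytic map $(\theta,\alpha)\mapsto(\theta,\Lambda_{\boldsymbol C})$ has a nonsingular Jacobian at $(\theta_0,0)$. Its composition with a nonzero polynomial is thus a nonzero analytic function on a connected domain, and vanishes only on a null set. There are countably many polynomials over $\mathbb Q$. Q.E.D.

Number $\boldsymbol C=\{1,\dots,n\}$ according to a topological order of $G$. For $w\in\boldsymbol C$, put $\boldsymbol S_w=\boldsymbol Z\cup\{1,\dots,w\}$ and $F_w=\{w+1,\dots,n\}$. Let $N(w)$ be the set of $u\in\boldsymbol C$, $u<w$, that are separated from $w$ by $(\boldsymbol Y\cup\boldsymbol S_w)\setminus\{u,w\}$. The concentration matrix of $\boldsymbol S_w$ given $\boldsymbol Y$ is a Schur complement of $K$. Hence, for all parameter values,
$$f_{uw}(K):=K_{wu}-K_{wF_w}K_{F_wF_w}^{-1}K_{F_wu}=0\qquad(u\in N(w)).\tag{2}$$

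**LEMMA 2**

Let $u<v$ in $\boldsymbol C$ be adjacent in $H$. Then $u\in N(v)$, and for every $w>v$ at least one of $u,v$ belongs to $N(w)$. □

**PROOF OF LEMMA 2**

Let $G_w$ be the moral graph of the smallest ancestral set containing $\boldsymbol Y\cup\boldsymbol S_w$. It is a subgraph of $G_n$. By Definition 2 and the numbering, it contains no vertex of $F_w$ and no child of $w$.

If $c<w$ and $c\notin N(w)$, then $G_w$ has a path from $c$ to $w$ whose interior avoids $\boldsymbol Y\cup\boldsymbol S_w$, and hence avoids $\boldsymbol Y\cup\boldsymbol S$. Since $uv$ is an edge of $H$, no such path joins $u$ to $v$. So $u\in N(v)$.

Now suppose $w>v$ and $u,v\notin N(w)$. Take such paths from $u$ and from $v$ to $w$. As $w$ has no child in $G_w$, its neighbors there are its parents, and these are pairwise adjacent in $G_w$. We can therefore join the two paths while bypassing $w$. This connects $u$ to $v$ in $G_n$ with interior outside $\boldsymbol Y\cup\boldsymbol S$, a contradiction. Q.E.D.

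The next lemma is the combinatorial part of the argument. It works in dimension $s=r+1$, and Lemma 4 will turn the extra dimension into uniqueness.

**LEMMA 3**

Suppose that $H$ has, within $\boldsymbol C$, either $4r+3$ vertex-disjoint triangles or $8r+1$ vertex-disjoint odd cycles. Put $s=r+1$. Put $t=2s$ in the first case and $t=4s-3$ in the second, and let $L$ consist of the last $t$ elements of $\boldsymbol C$.

Then there are $a\in\boldsymbol C\setminus L$ and a set $U$ with $\{a,\dots,n\}\subseteq U\subseteq\boldsymbol C$ that have the following property. If $(p_u)_{u\in U}$ is a generic family in $\mathbb R^s$ and vectors $\dot p_u\in\mathbb R^s$ satisfy
$$\dot p_u'p_w+p_u'\dot p_w=0\qquad(w\ge a,\ u\in N(w)\cap U),\tag{3}$$
then there is a skew-symmetric $\Omega$ with $\dot p_u=\Omega p_u$ for all $u\in U$. □

**PROOF OF LEMMA 3**

*Step 1: choice of $a$ and $U$.* In both cases $t\ge2s$ and there are $2t-1$ cycles. Keep $t-1$ of them that avoid $L$. For $u\in\boldsymbol C\setminus L$, put $L_u=\{w\in L:u\in N(w)\}$. By Lemma 2,
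$$L_u\cup L_v=L\quad\text{whenever }u,v\in\boldsymbol C\setminus L\text{ are adjacent in }H.\tag{4}$$

Call a vertex $u$ of a kept cycle *heavy* if $|L_u|\ge s$. By (4), every edge of a kept cycle has a heavy end. Since the cycle is odd, some edge has two heavy ends. Choose one such edge in each kept cycle, and list them as $e_1,\dots,e_{t-1}$ so that their larger ends satisfy $a_1<\dots<a_{t-1}$. Put $a=a_s$, and let $U$ consist of the heavy vertices together with $\{a,\dots,n\}$.

*Step 2: a property of each kept cycle.* Let $P_L$ have rows $p_w'$, $w\in L$. Any $s$ of these rows are linearly independent. Put $\mathcal Q=\mathbb R^L/\operatorname{col}P_L$. Let $E_u\subseteq\mathcal Q$ be the image of the vectors that vanish on $L_u$. If $u$ is not heavy, then $E_u=\mathcal Q$. We claim that
$$\bigcap_{u\text{ on the cycle}}E_u=\{0\}\quad\text{for every kept cycle.}\tag{5}$$
Let $\xi\in\mathbb R^L$ represent an element of the intersection. For each $u$ on the cycle there is $h_u\in\mathbb R^s$ with $\xi_w=h_u'p_w$ for all $w\in L_u$. We must show that $\xi\in\operatorname{col}P_L$.

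In the first case, call the vertices $u_1,u_2,u_3$ and write $h_i=h_{u_i}$. The sets $L\setminus L_{u_i}$ are disjoint by (4). Enlarge them to a partition $J_1,J_2,J_3$ of $L$. Then $h_1-h_2$ is orthogonal to all $p_w$ with $w\in J_3$, and similarly for the other two pairs.

- If some part, say $J_3$, has at least $s$ elements, then $h_1=h_2$, and (4) gives $\xi=P_Lh_1$.
- Otherwise the spaces $\{p_w:w\in J_i\}^\perp$ have dimensions $s-|J_i|$, which add up to $s$. Their sum is direct. Indeed, directness is the nonvanishing of a determinant in the $p_w$, and it holds when the three spaces are complementary coordinate subspaces. The differences $h_1-h_2$, $h_2-h_3$, $h_3-h_1$ add up to zero, so all of them vanish. Again $\xi=P_Lh_1$.

In the second case, (4) gives a vertex $u_0$ on the cycle with $|L_{u_0}|\ge2s-1$. Subtract $P_Lh_{u_0}$ from $\xi$, and $h_{u_0}$ from every $h_u$. The zero set $J$ of $\xi$ now contains $L_{u_0}$. If $|L_u\cap J|\ge s$, then $h_u=0$, so $L_u\subseteq J$.

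Suppose that $J\ne L$. Let $u,v,v^*$ be consecutive on the cycle, with $L_u\subseteq J$. By (4), $L_v\not\subseteq J$, so $|L_v\cap J|\le s-1$. By (4) again, $|L_{v^*}\cap J|\ge s$, so $L_{v^*}\subseteq J$. Steps of length two from $u_0$ reach every vertex of an odd cycle. So every $L_u$ lies in $J$, contrary to (4). This proves (5).

*Step 3: $\dot p$ is linear on $L$.* Let $\dot P_L$ have rows $\dot p_w'$. Define $\psi:\mathbb R^s\to\mathcal Q$ by sending $h$ to the class of $\dot P_Lh$. For heavy $u$, equation (3) says that $\dot P_Lp_u+P_L\dot p_u$ vanishes on $L_u$. Thus
$$p_u\in\psi^{-1}(E_u).$$

Suppose that $\psi$ has rank $g\ge1$. Let $c_u$ be the codimension of $\psi^{-1}(E_u)$ in $\mathbb R^s$, which is zero unless $u$ is heavy. By (5), these subspaces intersect in $\ker\psi$ along each kept cycle. So each cycle contributes at least $g$ to $\sum_u c_u$, and $\sum_uc_u\ge g(t-1)$.

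The space $\mathcal Q$ and all the $E_u$ are defined over the field $\mathbb F_0=\mathbb Q(P_L)$. In a basis over $\mathbb F_0$, the map $\psi$ is a $(t-s)\times s$ matrix of rank $g$. Such matrices form a cone of dimension $g(t-g)$. Divide $\psi$ by a nonzero entry, and let $\mathbb F$ be generated over $\mathbb F_0$ by the resulting entries. Then $\mathrm{td}(\mathbb F/\mathbb F_0)\le g(t-g)-1$.

Each heavy $p_u$ lies in a subspace of dimension $s-c_u$ defined over $\mathbb F$. If there are $m$ heavy vertices, their $sm$ coordinates are algebraically independent over $\mathbb F_0$. Consequently
$$sm\le g(t-g)-1+sm-g(t-1)<sm,$$
which is impossible. Hence $\psi=0$. That is, there is a matrix $\Omega$ with $\dot p_w=\Omega p_w$ for all $w\in L$.

*Step 4: $\Omega$ is skew-symmetric.* For heavy $u$, equation (3) gives $(\dot p_u+\Omega'p_u)'p_w=0$ for all $w\in L_u$. So $\dot p_u=-\Omega'p_u$.

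For $w\ge a$, Lemma 2 shows that $N(w)$ contains an end of each of $e_1,\dots,e_s$. These are $s$ distinct heavy vertices $u$, and (3) gives $p_u'(\dot p_w-\Omega p_w)=0$ for each of them. So $\dot p_w=\Omega p_w$.

Both formulas apply to the $s$ vertices $a_s,\dots,a_{2s-1}$, which exist because $t-1\ge2s-1$. Thus $\Omega+\Omega'$ annihilates a basis and is zero. The two formulas now agree, and together they cover $U$. Q.E.D.

**LEMMA 4**

Let $\phi$ be a rational map over $\mathbb Q$ with values in the symmetric $m\times m$ matrices, where $m>r$. Let $\mathcal A(\theta)$ be the image of its differential at $\theta$. Let $P\in\mathbb R^{m\times r}$ and $y\in\mathbb R^m$, let $(\theta,P,y)$ be generic, and put $P_+=(P,y)$. Suppose that
$$\dot P P_+'+P_+\dot P'\in\mathcal A(\theta)\ \Longrightarrow\ \dot P=P_+\Omega\text{ for some skew-symmetric }\Omega.\tag{6}$$
Then, for any $\tilde\theta$ at which $\phi$ is defined and any $\tilde P\in\mathbb R^{m\times r}$, the equation
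$$\phi(\theta)-PP'=\phi(\tilde\theta)-\tilde P\tilde P'\tag{7}$$
implies $\tilde P\tilde P'=PP'$. □

**PROOF OF LEMMA 4**

Put $\mathcal B(P)=\{\Xi P'+P\Xi':\Xi\in\mathbb R^{m\times r}\}$. Taking $\dot P=(\Xi,0)$ in (6) shows that $\mathcal A(\theta)\cap\mathcal B(P)=\{0\}$.

The partial derivative with respect to a coordinate of $(\theta,P)$ is a derivation of the field $\mathbb Q(\theta,P)$. In characteristic zero, derivations extend to every larger field (Lang, 2002, Chapter VIII), so we extend each of these to $\mathbb R$. Applying them to (7) and using the chain rule gives
$$\mathcal A(\theta)\oplus\mathcal B(P)\subseteq\mathcal A(\tilde\theta)+\mathcal B(\tilde P).$$
By genericity, $\dim\mathcal A(\tilde\theta)\le\dim\mathcal A(\theta)$ and $\dim\mathcal B(\tilde P)\le\dim\mathcal B(P)$. Hence the two sides are equal, the sum on the right is direct, and $\dim\mathcal B(\tilde P)=\dim\mathcal B(P)$.

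Let $x$ be a column of $\tilde P$. Then $xy'+yx'\in\mathcal B(\tilde P)$, so there is $\Xi$ with
$$\Xi P'+P\Xi'+xy'+yx'\in\mathcal A(\theta).$$
By (6), $(\Xi,x)=P_+\Omega$ with $\Omega$ skew-symmetric. The last diagonal entry of $\Omega$ is zero, so $x\in\operatorname{col}P$. Thus $\tilde P=PA$ for some $A$. It follows that $\mathcal B(\tilde P)\subseteq\mathcal B(P)$, and equality holds by dimension.

Put $D=AA'-I$, so that $\phi(\tilde\theta)-\phi(\theta)=PDP'$. Apply the derivation $\partial$ that belongs to the entry $P_{ij}$:
$$d\phi_{\tilde\theta}(\partial\tilde\theta)=(\partial P)DP'+PD(\partial P)'+P(\partial D)P'.$$
The left side lies in $\mathcal A(\tilde\theta)$ and the right side in $\mathcal B(P)=\mathcal B(\tilde P)$. So both are zero. Choose $\nu\neq0$ with $\nu'P=0$, and choose $i$ with $\nu_i\ne0$. Multiplying the right side on the left by $\nu'$ shows that row $j$ of $DP'$ vanishes. As $j$ is arbitrary and $P$ has rank $r$, we get $D=0$. Q.E.D.

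## 3 IDENTIFIABILITY CRITERIA

We can now state the criterion. Its first condition replaces the single triple of Kuroki et al. The other two play the part of their conditions on the remaining observed variables.

**THEOREM 1**

Let $(\boldsymbol Y,\boldsymbol C,\boldsymbol Z)$ be a surrogate system with $|\boldsymbol Y|=r$ and separation graph $H$. Let $\boldsymbol T=\{T_1,\dots,T_k\}$ be a possibly empty set of further observed variables. Assume the following.

(1) Within $\boldsymbol C$, the graph $H$ has $4r+3$ vertex-disjoint triangles or $8r+1$ vertex-disjoint odd cycles.

(2) Every variable in $\boldsymbol C\cup\boldsymbol Z$ is adjacent in $H$ to at least $r$ variables of $\boldsymbol C$.

(3) Each $T_i$ is separated from some $r$-element set $\boldsymbol R_i\subseteq\boldsymbol C$ by $\boldsymbol Y\cup(\boldsymbol S\setminus\boldsymbol R_i)\cup\{T_1,\dots,T_{i-1}\}$.

Then, with $\boldsymbol O=\boldsymbol S\cup\boldsymbol T$, the matrix
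$$M=\Sigma_{oy}\Sigma_{yy}^{-1}\Sigma_{yo}$$
is generically identifiable from $\Sigma_{oo}$. □

For $r=1$ and $\sigma_{yy}=1$, this is the matrix recovered by Kuroki et al. In general, $M$ determines $\Sigma_{oy}\Sigma_{yy}^{-1/2}$ up to an orthogonal factor. It therefore determines the joint distribution of $(\boldsymbol O,\boldsymbol Y)$ up to a nonsingular linear change of $\boldsymbol Y$.

**PROOF OF THEOREM 1**

By Lemma 1 we may assume that $(\theta,\Lambda_{\boldsymbol C})$ is generic. Mark with a tilde any competing parameter value with the same $\Sigma_{oo}$. Equation (1) gives
$$\tilde K-K=\tilde\Lambda\tilde\Lambda'-\Lambda\Lambda'.\tag{8}$$
Take $t,L,a,U$ from Lemma 3, and the sets $L_u$ from its proof.

*Step 1: the rows in $U$.* We apply Lemma 4 with $\phi(\theta)=K_{UU}(\theta)$ and $P=\Lambda_U$. Choose $y$ so that $(\theta,P,y)$ is generic. We must check (6).

For $w\ge a$ and $u\in N(w)\cap U$, the function $f_{uw}$ involves only $K_{UU}$, because $F_w\subseteq U$. By equation (2), its differential at $\phi(\theta)$ annihilates $\mathcal A(\theta)$. So any $\dot P$ on the left of (6) solves the linear system
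$$(df_{uw})_{\phi(\theta)}\bigl(\dot PP_+'+P_+\dot P'\bigr)=0\qquad(w\ge a,\ u\in N(w)\cap U).\tag{9}$$
The coefficients of this system are rational in $(\theta,P_+)$.

At $\theta_0$ we have $\phi=I$, and $df_{uw}$ reads off the $(w,u)$ entry. There (9) becomes (3), whose solution space has dimension $\binom{r+1}2$ by Lemma 3. At the generic point the dimension is no larger. The matrices $P_+\Omega$ with $\Omega$ skew-symmetric are solutions and already fill that dimension. This proves (6).

Lemma 4 now gives $\tilde\Lambda_U\tilde\Lambda_U'=\Lambda_U\Lambda_U'$. Multiplying $\tilde\Lambda$ on the right by an orthogonal matrix preserves (8), so we may assume that $\tilde\Lambda_U=\Lambda_U$.

*Step 2: the other rows.* Put $\delta_u=\tilde\lambda_u-\lambda_u$. Since $L\subseteq U$, equation (8) gives
$$\tilde K_{LL}=K_{LL},\qquad \tilde K_{Lu}-K_{Lu}=\Lambda_L\delta_u.$$
Let $u\in\boldsymbol C\setminus L$ and $w\in L_u$. Subtracting equation (2) for $K$ from equation (2) for $\tilde K$ yields
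$$\bigl(\lambda_w'-K_{wF_w}K_{F_wF_w}^{-1}\Lambda_{F_w}\bigr)\delta_u=0.$$
As $w$ ranges over $L$, the row vectors in parentheses are obtained from $\Lambda_L$ by a unitriangular matrix over $\mathbb Q(\theta)$. They are therefore generic, and any $r$ of them are independent. Thus $\delta_u=0$ whenever $|L_u|\ge r$.

Let $J=\{u\in\boldsymbol C:\delta_u\ne0\}$. This set avoids $L$. By (4) and $t\ge2r-1$, no two of its members are adjacent in $H$. So, by condition (2), each $u\in J$ has $r$ neighbors $c\in\boldsymbol C\setminus J$. For these, $K_{uc}=\tilde K_{uc}=0$, and (8) gives $\lambda_c'\delta_u=0$. The $r$ vectors $\lambda_c$ are independent, so $\delta_u=0$. Hence $J$ is empty.

The same equations $\lambda_c'\delta_u=0$ now give $\delta_u=0$ for every $u\in\boldsymbol Z$. Thus $\tilde K=K$, and both parameter values have the same matrix $\Sigma_{sy}\Sigma_{yy}^{-1}\Sigma_{ys}=\Sigma_{ss}-K^{-1}$.

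*Step 3: the variables in $\boldsymbol T$.* Suppose that the conclusion holds for $\boldsymbol A=\boldsymbol S\cup\{T_1,\dots,T_{i-1}\}$. After a nonsingular linear change of the competing $\boldsymbol Y$, the two distributions of $(\boldsymbol A,\boldsymbol Y)$ agree.

Let $b$ and $\gamma$ be the coefficient rows of $\boldsymbol A$ and $\boldsymbol Y$ in the regression of $T_i$ on both. The observable regression on $\boldsymbol A$ alone has coefficient row $b+\gamma B_{ya}$. By condition (3), $b$ vanishes on $\boldsymbol R_i$. The $r\times r$ block of $B_{ya}$ with columns $\boldsymbol R_i$ is nonsingular when the only nonzero path coefficients form a matching from $\boldsymbol Y$ onto $\boldsymbol R_i$. It is therefore nonsingular almost everywhere.

So the observable regression determines $\gamma$, then $b$, and then $\Sigma_{t_iy}=b\Sigma_{ay}+\gamma\Sigma_{yy}$. Induction on $i$ completes the proof. Q.E.D.

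We now turn to total effects. Let $\boldsymbol Q\subseteq\boldsymbol O$ be an adjustment set.

First, let $\boldsymbol Y$ be the response and $X\in\boldsymbol O$ the treatment. If $\boldsymbol Q$ satisfies the back door criterion for every pair $(X,Y_j)$, the vector of total effects is $\tau=\Sigma_{yx\cdot q}/\sigma_{xx\cdot q}$. This has the form $\Sigma_{yo}h$, where $h$ is computed from $\Sigma_{oo}$. A conditional instrument gives an expression of the same form. In either case
$$\tau'\Sigma_{yy}^{-1}\tau=h'Mh$$
is generically identifiable. Suppose in addition that some childless $W\in\boldsymbol O$ has $Y_j$ as its only parent. Then the row $M_{w\cdot}$ equals $\alpha_{wy_j}\Sigma_{y_jo}$, and we obtain the individual standardized effect up to sign:
$$\frac{\tau_{y_jx}^2}{\sigma_{y_jy_j}}=\frac{(M_{w\cdot}h)^2}{M_{ww}}.$$

Second, let $\boldsymbol Y$ be the treatment, and suppose that its effects on an observed response $W$ form the row $\tau=B_{wy\cdot q}$. The quantity $\tau\Sigma_{yy}\tau'$ is invariant under linear changes of $\boldsymbol Y$, so it is generically identifiable.

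Third, let $\boldsymbol Y$ be a confounder, and let $\boldsymbol Q\cup\boldsymbol Y$ satisfy the back door criterion for an observed pair $(X,W)$. Then $\tau_{wx}=B_{wx\cdot qy}$ is computed, with its sign, from $\Sigma_{oo\cdot y}=\Sigma_{oo}-M$.

In the example of Section 1.2, let $\boldsymbol C$ be the readings and $\boldsymbol Z=\{X\}$. Two readings from one stage are nonadjacent and have no common child. The stages therefore give $11=4\cdot2+3$ disjoint triangles in $H$. Each reading has two neighbors in its own triangle, and $X$ is adjacent in $H$ to all readings. So Theorem 1 applies with $r=2$.

The next theorem shows how little the numerical conditions can be relaxed.

**THEOREM 2**

Consider surrogate systems in which $\boldsymbol Y$ and $\boldsymbol C$ are the only variables, $|\boldsymbol C|>r$, the $Y_j$ have no parents, and the parents in $\boldsymbol C$ of each variable are pairwise adjacent in $G$.

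(a) If condition (2) of Theorem 1 fails, then $M$ is unidentifiable at almost every parameter value. Hence, in this class and under condition (1), condition (2) is necessary and sufficient.

(b) For each $r\ge2$ there is such a system that satisfies condition (2), has more than $\sqrt2\,r-4$ vertex-disjoint triangles in $H$, and has $M$ unidentifiable at almost every parameter value. □

**PROOF OF THEOREM 2**

The diagram on $\boldsymbol C$ is perfect, so it is Markov equivalent to its undirected skeleton (Lauritzen, 1996). Thus $K$ ranges over all positive definite matrices that vanish on the edges of $H$.

Let $\tilde\Lambda$ have the same inner products as $\Lambda$ along the edges of $H$. Then $\tilde K=\Sigma_{ss}^{-1}+\tilde\Lambda\tilde\Lambda'$ is such a matrix. Also, $\Sigma_{ss}-\tilde K^{-1}$ is positive semidefinite of rank at most $r$, so it can be realized by the unrestricted coefficients from $\boldsymbol Y$ to $\boldsymbol C$. This gives a competing parameter value. It therefore suffices to find, for generic $\Lambda$, such a $\tilde\Lambda$ with $\tilde\Lambda\tilde\Lambda'\ne\Lambda\Lambda'$.

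(a) Let $u$ have fewer than $r$ neighbors in $H$. Add to $\lambda_u$ a nonzero vector orthogonal to the rows of those neighbors. The rows other than $\lambda_u'$ span $\mathbb R^r$, so $\Lambda\Lambda'$ changes.

(b) Put $q=\lfloor r/\sqrt2\rfloor-1$. Start with a complete acyclic graph on $v_1,\dots,v_{2r}$. For $j=1,\dots,q$, add a vertex $u_j$ with parents $u_1,\dots,u_{j-1}$ and $v_{j+1},\dots,v_{2r}$. These parents are pairwise adjacent. Let the diagram on $\boldsymbol C$ be two disjoint copies of this graph.

Then $H$ has all edges between the copies, so condition (2) holds. Inside each copy its edges are $u_jv_l$ with $l\le j$. Joining each edge $u_jv_j$ to the vertex $v_{q+j}$ of the other copy gives $2q>\sqrt2\,r-4$ disjoint triangles.

There are $q(q+1)<r(r+1)/2$ edges inside the copies. So some nonzero symmetric matrix $D$ satisfies $\lambda_u'D\lambda_v=0$ on all of them. Set $\dot\lambda_u=D\lambda_u$ in one copy and $\dot\lambda_u=-D\lambda_u$ in the other. This direction lies in the kernel of the Jacobian of $\Lambda\mapsto(\lambda_u'\lambda_v)_{uv\in H}$.

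Near a generic $\Lambda$ the Jacobian has constant rank, so the direction is tangent to a curve in the fiber. Along this curve, the block of $\Lambda\Lambda'$ for the first copy has derivative $2\Lambda_1D\Lambda_1'$, where $\Lambda_1$ collects the rows of that copy. Since $\Lambda_1$ has rank $r$, the derivative is nonzero. Q.E.D.

Finally, the zeros of $K$ alone do not imply Theorem 1. Take six groups $A_1,A_2,A_3,B_1,B_2,B_3$ of $2r+2$ surrogates each, whose only parents are $\boldsymbol Y$. Add nine surrogates $W_{ij}$ with parents $\boldsymbol Y\cup A_i\cup B_j$. Conditions (1) and (2) hold, but $H$ has no edge between an $A$-group and a $B$-group. For $r\ge10$, some reflection of $\mathbb R^r$ fixes the nine rows of $\Lambda$ that belong to the $W_{ij}$. Applying it to the rows of the $A$-groups preserves all inner products along $H$ and generically changes $\Lambda\Lambda'$. So no matrix completion theorem applied to $H$ could give the conclusion here, and the additional constraints in equation (2) are needed.

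## 4 CONCLUSION

We have extended the surrogate variable criterion from one unobserved variable to any number $r$. The criterion is read from a moral graph and gives a unique solution. It asks for $4r+3$ disjoint triples and $r$ separations per variable.

Several ingredients have precedents. Leung et al. (2016) used the missing edges of a diagram to control a Jacobian with one latent source, and obtained finitely many solutions. Equation (3) is the local completability system of Singer and Cucuringu (2010). The passage to constraints on a column space in Lemma 3 is related to the approach of Pimentel-Alarcón, Boston and Nowak (2016). In Lemma 4, the equality of tangent spaces at two solutions follows an idea used by Connelly (2005). Deducing uniqueness from a local statement in one higher rank is an idea from the theory of secant varieties (Casarotti and Mella, 2023).

The criteria of Barber, Drton, Sturma and Weihs (2022), Sturma and Drton (2025) and Hochsprung et al. (2026) also allow several latent variables. They identify effects among the observed variables, and we do not claim to subsume them. Theorem 1 recovers $M$ whether or not the coefficients among the surrogates are identifiable.

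Three limitations remain. For $r=1$ the theorem of Kuroki et al. should still be preferred, since it needs one triple, lets that triple contain a parent of $Y$, and gives explicit formulas. Next, the variables in $\boldsymbol C$ must be children of every $Y_j$, although those in $\boldsymbol Z$ and $\boldsymbol T$ need not be. Last, the best coefficient of $r$ in the number of triples lies between $\sqrt2$ and $4$, and we have not determined it.

## REFERENCES

Anderson, T. W. and Rubin, H. (1956). Statistical inference in factor analysis. *Proceedings of the Third Berkeley Symposium*, 5, 111–150.

Barber, R. F., Drton, M., Sturma, N. and Weihs, L. (2022). Half-trek criterion for identifiability of latent variable models. *Annals of Statistics*, 50, 3174–3196.

Brito, C. and Pearl, J. (2002). Generalized instrumental variables. *Proceedings of UAI*.

Casarotti, A. and Mella, M. (2023). From non-defectivity to identifiability. *Journal of the European Mathematical Society*, 25.

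Connelly, R. (2005). Generic global rigidity. *Discrete and Computational Geometry*, 33, 549–563.

Garamvölgyi, D., Jackson, B., Jordán, T. and Villányi, S. (2025). Sufficient conditions for bipartite rigidity, symmetric completability and hyperconnectivity of graphs. arXiv:2511.00298.

Grzebyk, M., Wild, P. and Chouanière, D. (2004). On identification of multi-factor models with correlated residuals. *Biometrika*, 91, 141–151.

Hochsprung, T., Sturma, N., Runge, J., Drton, M. and Gerhardus, A. (2026). Identifying direct causal effects in latent factor models by accounting for unidentified parents. arXiv:2605.28105.

Kuroki, M., Cai, Z. and Motogaito, H. (2005). The graphical identification for total effects by using surrogate variables. *Proceedings of UAI*. arXiv:1207.1392.

Lang, S. (2002). *Algebra*, revised third edition. Springer.

Lauritzen, S. L. (1996). *Graphical Models*. Oxford University Press.

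Leung, D., Drton, M. and Hara, H. (2016). Identifiability of directed Gaussian graphical models with one latent source. *Electronic Journal of Statistics*, 10. arXiv:1505.01583.

Pearl, J. (2000). *Causality*. Cambridge University Press.

Pimentel-Alarcón, D. L., Boston, N. and Nowak, R. D. (2016). A characterization of deterministic sampling patterns for low-rank matrix completion. *IEEE Journal of Selected Topics in Signal Processing*, 10.

Singer, A. and Cucuringu, M. (2010). Uniqueness of low-rank matrix completion by rigidity theory. *SIAM Journal on Matrix Analysis and Applications*, 31, 1621–1641.

Stanghellini, E. (1997). Identification of a single-factor model using graphical Gaussian rules. *Biometrika*, 84, 241–244.

Stanghellini, E. and Wermuth, N. (2005). On the identification of path analysis models with one hidden variable. *Biometrika*, 92, 337–350.

Sturma, N. and Drton, M. (2025). Trek-based parameter identification for linear causal models with arbitrarily structured latent variables. arXiv:2507.18170.

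Vicard, P. (2000). On the identification of a single-factor model with correlated residuals. *Biometrika*, 87, 199–205.
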